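# How Long Does It Take to Check That Advice Is Followed? Near-Optimal Sampling Tests for Correlated Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator sends correlated private suggestions to $n$ agents with $m$ actions each, and each agent may respond to its own suggestion in any way. We ask how many rounds must be observed to detect that play is at squared Hellinger distance $\delta$ from the advice. A general goodness-of-fit test needs order $m^{n/2}/\delta$ rounds. We give a test that uses $O(n\sqrt m/\delta+n^2\ln^2 m/\delta^2)$ rounds for every correlated strategy. We then show that this is optimal up to logarithmic factors whenever $m\ge n/\delta$. Correlation has a cost even with two actions per agent, where it can raise the length of the test from order $\sqrt n$ to order at least $n^{0.55}$.

## 1 Introduction

Hines and Larson [10] consider agents who play a repeated game with the help of a mediator. The mediator announces a distribution over joint actions, draws from it in each round, and tells each agent its own component. Utilities and signals are private, so an agent must watch the play to learn whether the others accept the advice. Their algorithm does this with a *sampling test*, which applies Pearson's statistic to the frequencies of the joint actions.

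We ask how long a sampling test has to last. A test that treats play as an arbitrary distribution on $m^n$ points needs $\Theta(m^{n/2}/\delta)$ rounds in the worst case [7, 15]. Play is not arbitrary, however, because each agent acts on its own signal only. A standard covering argument [5] over the agents' $nm^2$ parameters already gives $O(nm^2\ln(nm/\delta)/\delta)$ rounds. We show that for $m\ge n/\delta$ the answer, up to logarithmic factors, is
$$\frac{n\sqrt m}{\delta}+\frac{n^2}{\delta^2}.$$
Independent advice needs only $\Theta(\sqrt{nm}/\delta)$ rounds [4], so both terms reflect a cost of correlation.

The closest earlier result is due to Canonne and Wimmer [6]. They test a distribution on $N$ points against its permutations at total variation distance $\varepsilon$ with $O(\ln^2N/\varepsilon^4)$ samples, and they show that the dependence on $N$ is optimal. This covers agents who relabel their signals, but not agents who merge signals, ignore them, or randomize. Their lower bound uses permutations of the whole domain, which separate agents cannot in general carry out. Tests for equilibrium play, such as [3, 9], address a different problem, since they use the agents' utilities.

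Our test rests on the fact that agents cannot increase their mutual dependence by processing their signals separately. The same fact underlies information-theoretic peer prediction [12]. Most of our work goes into the lower bounds, in which the agents use the mediator's correlation to conceal their disobedience.

## 2 Background

There are $n\ge2$ agents. Agent $i$ has an action set $A_i$ of size $m_i\ge 2$, and $A=A_1\times\dots\times A_n$. The mediator's *advice* is a publicly known distribution $\sigma$ on $A$, with marginals $\sigma_i$. In each round the mediator draws a fresh $s\sim\sigma$ and privately sends $s_i$ to agent $i$.

**Definition 1.** *A response rule $K_i$ assigns to each signal $s_i$ a distribution $K_i(\cdot\mid s_i)$ on $A_i$. A profile $K$ of response rules produces the distribution of play*
$$(\sigma K)(a)=\sum_{s\in A}\sigma(s)\prod_i K_i(a_i\mid s_i).$$
*The profile is covert if $\sigma K$ has the same marginals as $\sigma$.*

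Obedience is the identity rule, and the fall-back strategies of [10] are the rules that ignore the signal. A covert profile cannot be detected by watching any single agent.

We write $\mathrm{TV}$ for total variation distance, $D$ for Kullback–Leibler divergence, and
$$H^2(\mu,\nu)=1-\sum_x\sqrt{\mu(x)\nu(x)},\qquad \chi^2(\nu\|\mu)=\sum_x\frac{(\nu(x)-\mu(x))^2}{\mu(x)}.$$
None of these increases when the same random map is applied to both arguments. With $\mu^l$ denoting $l$ independent draws, we use the standard bounds
$$D\le\chi^2,\qquad \mathrm{TV}\le\tfrac12\sqrt{\chi^2},\qquad \mathrm{TV}(\mu^l,\nu^l)\le\sqrt{2lH^2(\mu,\nu)}.\tag{1}$$
If an event has probability $\alpha$ under $\mu$ and $0$ under $\nu$, then $H^2(\mu,\nu)\ge1-\sqrt{1-\alpha}\ge\alpha/2$.

We also use the second moment method, as in [15]. If $\nu_V$ has density $\phi_V$ with respect to $\mu$, and $V'$ is an independent copy of the random parameter $V$, then
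$$1+\chi^2(\mathbb E\,\nu_V^l\,\|\,\mu^l)=\mathbb E_{V,V'}\big(\mathbb E_\mu[\phi_V\phi_{V'}]\big)^l.\tag{2}$$
For independent rounds with different laws, the power becomes a product. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Setup

The agents use a fixed, unknown profile $K$. A test knows $\sigma$ and a sensitivity $\delta\in(0,1]$, and sees $l$ joint actions. This is also all that an obedient agent sees. The test has two goals.

**First goal:** If $\sigma K=\sigma$, accept with probability at least $2/3$.

**Second goal:** If $H^2(\sigma,\sigma K)\ge\delta$, reject with probability at least $2/3$.

A majority vote over $O(\ln(1/p))$ repetitions reduces the error to $p$. If the rules are mutual best responses, then $\sigma K$ is a correlated equilibrium [2]. In that case the test rejects advice that is $\delta$-far from every correlated equilibrium, without knowing any utilities.

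Sensitivity is measured by $\chi^2$ in [10], but no test length works for that divergence uniformly in $\sigma$ [7]. Since $\chi^2\ge2H^2$, our lower bounds apply to it as well.

**Definition 2.** *Let $l^*(n,m,\delta)$ be the least $l$ such that every advice for $n$ agents with $m$ actions each has a test of length $l$ meeting both goals. Define $l^\circ(n,m,\delta)\le l^*(n,m,\delta)$ in the same way, with the second goal required only for covert profiles.*

## 4 The Test

The test checks each agent's frequencies, and then checks a single score that measures correlation. Let
$$R=\sum_i\sqrt{m_i},\qquad L=\sum_i(\ln m_i+3),\qquad \lambda_i=\frac{\delta\sqrt{m_i}}{100R}.$$
To avoid small denominators, put $\rho_i(x)=(1-\lambda_i)\sigma_i(x)+\lambda_i/m_i$ and $\rho=\rho_1\otimes\dots\otimes\rho_n$. Given joint actions $a^1,\dots,a^l$, compute
$$U_i=\frac1{l(l-1)}\sum_{t\ne t'}\sum_{x\in A_i}\frac{(\mathbf 1[a_i^t=x]-\sigma_i(x))(\mathbf 1[a_i^{t'}=x]-\sigma_i(x))}{\rho_i(x)},$$
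$$U=\sum_iU_i,\qquad I=\frac1l\sum_t\ln\frac{\sigma(a^t)}{\rho(a^t)}-D(\sigma\|\rho),$$
where $\ln0=-\infty$. **The test rejects if $U\ge\delta/20$ or $I\le-\delta/4$.**

For the analysis, write $\tau=\sigma K$ and
$$\Delta_i=\sum_x\frac{(\tau_i(x)-\sigma_i(x))^2}{\rho_i(x)},\qquad\Delta=\sum_i\Delta_i.$$
The first lemma says that the agents can move appreciably further from $\rho$ only by changing their own frequencies.

**Lemma 1.** *We have $\chi^2(\tau_i\|\rho_i)\le2\Delta_i+4\lambda_i$ and $D(\tau\|\rho)\le D(\sigma\|\rho)+2\Delta+\delta/25$.*

*Proof.* Since $\sigma_i\le\rho_i/(1-\lambda_i)$, we have $\chi^2(\sigma_i\|\rho_i)\le2\lambda_i$. The first claim follows from $(x+y)^2\le2x^2+2y^2$.

The profile $K$ maps $\sigma$ to $\tau$ and $\bigotimes_i\sigma_i$ to $\bigotimes_i\tau_i$. Therefore
$$D(\tau\|\rho)=D\Big(\tau\,\Big\|\bigotimes_i\tau_i\Big)+\sum_iD(\tau_i\|\rho_i)\le D\Big(\sigma\,\Big\|\bigotimes_i\sigma_i\Big)+\sum_i\chi^2(\tau_i\|\rho_i).$$
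The same decomposition for $\sigma$ shows that the first term on the right is at most $D(\sigma\|\rho)$. Finally, $\sum_i\lambda_i=\delta/100$. □

The next lemma is a variance calculation of the kind used in [1, 7]. It is proved in Appendix A.

**Lemma 2.** *If $l\ge10^8R/\delta$, then $|U-\Delta|\le(\Delta+\delta/100)/25$ with probability at least $0.9$.*

**Theorem 1.** *For every advice $\sigma$, the test meets both goals when $l\ge10^8R/\delta+160L^2/\delta^2$. Thus*
$$O\Big(\frac{\sum_i\sqrt{|A_i|}}{\delta}+\frac{\ln^2|A|}{\delta^2}\Big)$$
*rounds suffice. Against covert profiles, the check on $I$ alone suffices, with $l\ge160L^2/\delta^2$.*

*Proof.* If $\Delta>\delta/10$, Lemma 2 gives $U\ge\delta/20$ with probability at least $0.9$. So assume $\Delta\le\delta/10$. By Lemma 1, $\chi^2(\tau_i\|\rho_i)\le1$ and $D(\tau\|\rho)\le D(\sigma\|\rho)+\delta/4$.

Write $\ln_+z=\max(\ln z,0)$, so that $(\ln_+z)^2\le z$. For $a$ in the support of $\tau$,
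$$\Big|\ln\frac{\tau(a)}{\rho(a)}\Big|\le\ln_+\frac{\rho(a)}{\tau(a)}+\sum_i\Big(\ln m_i+\ln_+\frac1{m_i\tau_i(a_i)}+\ln_+\frac{\tau_i(a_i)}{\rho_i(a_i)}\Big).$$
The three kinds of $\ln_+$ term have $L^2(\tau)$ norms at most $1$, $1$ and $\sqrt2$. Since $n\ge2$, the norm of $\ln(\tau/\rho)$ is at most $L$.

Now decompose
$$I=\frac1l\sum_t\ln\frac{\sigma(a^t)}{\tau(a^t)}+\Big[\frac1l\sum_t\ln\frac{\tau(a^t)}{\rho(a^t)}-D(\tau\|\rho)\Big]+\big[D(\tau\|\rho)-D(\sigma\|\rho)\big].\tag{3}$$
By Chebyshev's inequality, the middle term has absolute value below $\delta/4$ with probability at least $0.9$. There are two cases.

**Play agrees with the advice:** The other two terms vanish. By Lemma 2, $U<\delta/20$ with probability at least $0.9$. The test accepts with probability at least $0.8$.

**Play is $\delta$-far from the advice:** Here $\mathbb E_\tau\sqrt{\sigma/\tau}\le1-\delta$. By Markov's inequality, the first term of Equation 3 exceeds $-\delta$ with probability at most $e^{l\delta/2}(1-\delta)^l\le0.1$. Hence $I\le-\delta/2$ with probability at least $0.8$.

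For covert profiles $\Delta=0$, so $U$ and Lemma 2 are not needed. □

### 4.1 Examples

Two agents have two actions each. The advice gives probability $0.4$ to each matching pair and $0.1$ to each other pair. Then $\rho$ is uniform, a match scores $\ln1.6$, a mismatch scores $\ln0.4$, and $D(\sigma\|\rho)\approx0.193$.

**Example 1:** Agent 2 ignores its signal and tosses a fair coin. This is covert, so $U$ tends to $0$. Matches now occur only half of the time, and $I$ tends to about $-0.416$.

**Example 2:** Both agents always play their first action. They score better than obedient agents, and $I\approx0.277$. They are caught by their frequencies, since $U=2$.

## 5 Hiding from Every Test

We now show that both terms of Theorem 1 are needed. Throughout this section $\delta\le1/10$. Agents not used in a construction always receive and play one fixed action, and unused actions have probability zero.

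**Definition 3.** *Advice $\sigma$ and a random profile $K$ are $(\eta,T)$-hard if $H^2(\sigma,\sigma K)\ge\eta$ always, and $\mathrm{TV}(\sigma^l,\mathbb E(\sigma K)^l)\le1/10$ for all $l\le T$.*

The profile is drawn once, before play begins. For $\delta\le\eta$, hardness rules out tests of length at most $T$. One extra action amplifies this bound.

**Lemma 3.** *Suppose an $(\eta,T)$-hard pair uses at most $m-1$ actions per agent, and $\delta\le\eta$. Then $l^*(n,m,\delta)>\eta T/(10\delta)$. If $K$ is always covert, the same holds for $l^\circ$.*

*Proof.* With probability $\delta/\eta$ the mediator draws from $\sigma$. Otherwise it suggests a new action to every agent, and this suggestion is obeyed. This multiplies $H^2$ by $\delta/\eta$ and preserves covertness.

Let $l\le\eta T/(10\delta)$. The set of rounds drawn from $\sigma$ has the same law under both hypotheses, and its size exceeds $T$ with probability at most $1/10$. The two laws of the observations are therefore within $1/5$ in total variation. A test meeting both goals would need distance at least $1/3$. □

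The first two constructions use an idea from secure computation [8]. A group of $g$ agents holds random bits whose sum modulo 2 is zero. Each agent displays a random label and adds a secret function of that label to its bit. The resulting bits reveal only the sum of the secret values, and such sums look random for a long time.

**Lemma 4.** *Let $g\in\{2,3\}$. For each of $N$ cells $z$, let $V_{z,1},\dots,V_{z,g}:[M]\to\{0,1\}$ be independent uniformly random functions. In each of at most $T$ independent rounds, and independently of $V$, at most one cell is selected, together with independent uniform labels $u_1,\dots,u_g\in[M]$. Suppose each cell has probability at most $\alpha$ per round, and $x=T\alpha/M\le1/2$.*

*Then, outside an event determined by the selected cells and labels, the parities $\bigoplus_iV_{z,i}(u_i)$ are independent fair bits given those cells and labels. The event has probability at most $2Nx^2$ if $g=2$, and at most $4Nx^2/M$ if $g=3$.*

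The proof is in Appendix B. Each use of this device destroys one bit of correlation, which is the loss that $I$ measures. The difficulty is to hide that loss.

### 5.1 Spending an Uncertain Reserve

The first method makes the amount of correlation uncertain, so that a small withdrawal goes unnoticed. Hiding a shift among many levels is also the idea behind the lower bound of [6] and the exchange protocol of [13].

For $k\ge2$, let $p_f=(2/k)\sin^2(\pi f/k)$ for $0\le f\le k$, and $p_f=0$ otherwise. The product-to-sum formula gives
$$p_0=p_k=0,\qquad\sum_fp_f=1,\qquad\sum_f\sqrt{p_fp_{f+1}}=\cos\frac\pi k\ge1-\frac5{k^2}.\tag{4}$$

**Theorem 2.** *For $m\ge20$,*
$$l^\circ(n,m,\delta)\ge\begin{cases}c\,n^2\ln^2(2m\delta/n)/\delta^2&\text{if }m\ge n/\delta,\\[2pt] c\,m\min(n,m)/\delta&\text{if }m<n/\delta.\end{cases}$$

*Proof.* Let $g=\min(n,3)$. Choose positive integers $h\le n/g$, $r$, and $2\le q\le1/(4\delta)$. Set $N=hr$, $k=Nq$ and $M=rk$. Form $h$ disjoint teams of $g$ agents, and assign $r$ of the cells $0,\dots,N-1$ to each team. Cell $z$ is *due* at the clock value $zq\in\mathbb Z_k$.

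An action consists of a clock value, one bit for each cell of the agent's team, and a label in $[M]$ if one of those cells is due. Each agent has at most $2^r(k+rM)\le8^rk$ actions.

**The advice.** For $0\le f<k$, define $P_f$ as follows. All agents in teams receive the same uniform clock value $t$. A cell is *charged* if it is due at one of $t+1,\dots,t+f$. The $g$ bits of a charged cell are uniform subject to having sum zero. All other bits and all labels are uniform, and different cells and labels are independent. The cell due at $t$, if there is one, is not charged. The advice is $\sigma=\sum_fp_fP_f$.

**The responses.** Draw $V$ as in Lemma 4, with one function for each cell and each member of its team. Each agent discards its label, if it has one, and advances its clock by one. If one of its cells $z$ is now due, it draws a fresh label $u$, displays it, and adds $V_{z,i}(u)$ to its bit for $z$.

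Let $P_f^V$ be $P_f$ modified so that the bits of the due cell are uniform subject to having sum $\bigoplus_iV_{z,i}(u_i)$. For $f\ge1$, a cell that becomes due was charged, so $P_fK=P^V_{f-1}$. Hence
$$\sigma K=\sum_fp_{f+1}P_f^V.$$

Under every $P_f$ and $P_f^V$, a single agent has a uniform clock and, given the clock, independent uniform bits and label. Thus $K$ is covert. The event that a cell is due and its sum differs from $\bigoplus_iV_{z,i}(u_i)$ has probability $1/(2q)$ under $\sigma$ and $0$ under $\sigma K$. Thus $H^2(\sigma,\sigma K)\ge1/(4q)$.

**Hardness.** Let $T=k^2/10^4$ and $l\le T$. Apply Lemma 4 with $\alpha=1/k$ and $x=10^{-4}/r$. If $g=2$ then $N=r$, and if $g=3$ then $N\le M$. In both cases the exceptional event has probability below $0.01$.

Replacing the parities by fair bits turns the observations into independent draws from $\sigma^-=\sum_fp_{f+1}P_f$. By Equation 4, $H^2(\sigma,\sigma^-)\le5/k^2$. By Equation 1, $\mathrm{TV}(\sigma^l,(\sigma^-)^l)<0.04$. The pair is therefore $(1/(4q),T)$-hard, and Lemma 3 gives
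$$l^\circ(n,m,\delta)\ge c\,hrk/\delta\qquad\text{whenever }8^rk\le m-1.\tag{5}$$

**Parameters.** First take
$$r=1,\qquad h=\min(\lfloor n/g\rfloor,\lfloor m/20\rfloor),\qquad q=\min(\lfloor1/(4\delta)\rfloor,\lfloor m/(10h)\rfloor).$$
Then $q\ge2$ and $8k\le0.8m$, so Equation 5 gives $l^\circ\ge c\min(n,m)\min(n/\delta,m)/\delta$. This proves the theorem for $m<16n/\delta$.

For larger $m$, take $h=\lfloor n/g\rfloor$, $q=\lfloor1/(4\delta)\rfloor$ and $r=\lfloor\log_{16}(m\delta/n)\rfloor$. Then $8^rk\le16^rhq\le m/8$, and Equation 5 gives $l^\circ\ge cn^2r^2/\delta^2$. □

### 5.2 Refilling the Reserve

Agents who are willing to change their frequencies can also counterfeit correlation. They stretch a common seed a little at every clock value, and at one clock value they expand it into a new bit for every team. All agents stretch the same seed, so watching $n$ of them reveals no more about the stretching than watching one.

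**Theorem 3.** *For $m\ge\max(n,20)$,*
$$l^*(n,m,\delta)\ge\frac{c\,n\sqrt m}{\delta\ln n}.$$

*Proof.* Let $h=\lfloor n/2\rfloor$, $k=2h$, $\beta=1+\ln k$ and $S=\lfloor(m-1)/(12\beta)\rfloor$. If $S<k^2$, then $m\le Cn^2\beta$, and the bound $cn^2/\delta$ implied by Theorem 2 suffices. So assume $S\ge k^2$. For $0\le t<k$, put
$$S_t=\Big\lceil\frac S{k-t}\Big\rceil\le\frac{2S}{k-t}.$$

**The advice.** Form teams $1,\dots,h$ of two agents. All of them receive a common uniform clock value $t\in\{0,\dots,k-1\}$ and a common uniform seed $\omega\in[S_t]$. Each agent also receives a uniform bit, independently across teams. The two bits of team $z$ are equal if $z>t$ and independent otherwise. If $z=t$, its members also receive independent uniform labels in $[k]$.

Since $S_z\le4S/k$ for $z\le h$, each agent has at most $2(2S\beta+4S)\le m-1$ actions.

**The responses.** Draw the following objects independently and uniformly:

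- injections $F_t:[S_{t-1}]\to[S_t]$ for $1\le t<k$;
- a function $G:[S]\to[S_0]\times\{0,1\}^h$;
- a function $V_i:[S_z]\times[k]\to\{0,1\}$ for each agent $i$, where $z$ is its team.

An agent with clock $t<k-1$ changes its clock to $t+1$ and its seed to $\omega'=F_{t+1}(\omega)$, keeps its bit, and discards any label. If it belongs to team $t+1$, it then displays a fresh label $u$ and adds $V_i(\omega',u)$ to its bit.

An agent of team $z$ with clock $k-1$ computes $G(\omega)=(\omega',b_1,\dots,b_h)$. It plays clock $0$, seed $\omega'$ and bit $b_z$.

Consider the event that the clock is some $z\in[h]$ and the sum of the bits of team $z$ disagrees with the parity prescribed by $V$. It has probability $1/4$ under $\sigma$ and $0$ under $\sigma K$. Hence $H^2(\sigma,\sigma K)\ge1/8$.

**Hardness.** Let $T=10^{-3}k\sqrt{S/\beta}$ and $l\le T$. We remove $V$, $G$ and $F$ in turn.

First fix $F$ and $G$, and apply Lemma 4 with the pairs $(z,\omega')$ as cells. There are at most $2S$ cells, each has probability at most $1/(kS_{z-1})\le1/S$, and $M=k$. Replacing the parities by fair bits costs at most $4T^2/(Sk^2)\le4\cdot10^{-6}$ in total variation.

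Next, two rounds evaluate $G$ at the same seed with probability at most $T^2/(k^2S)\le10^{-6}$. At that cost we may replace the values of $G$ by independent uniform draws.

The rounds now differ from $\sigma$ in only one respect. At clock $t\ge1$, the seed is uniform on the image of $F_t$. The density is
$$\phi_F=\frac{S_t}{S_{t-1}}\,\mathbf 1[\omega\in\operatorname{im}F_t]$$
at those clock values, and $1$ at clock $0$.

Let $F'$ be an independent copy of $F$. Let $d_t=S_t-S_{t-1}$, and let $J_t$ count the seeds missed by both $F_t$ and $F'_t$. The $J_t$ are independent and hypergeometric, with means $d_t^2/S_t$. The two images share $S_t-2d_t+J_t$ points, so
$$\mathbb E_\sigma[\phi_F\phi_{F'}]=1+\frac1k\sum_{t=1}^{k-1}\frac{S_t}{S_{t-1}^2}(J_t-\mathbb EJ_t).$$

Put $j=k-t$ and $\theta_t=lS_t/(kS_{t-1}^2)$. We have $S_{t-1}\ge S/(2j)$ and $d_t\le S/j^2+1\le2S/j^2$. Consequently
$$\theta_t\le\frac{8Tj}{kS}\le1,\qquad\mathbb EJ_t\le\frac{4S}{j^3}.$$
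The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [11, Theorem 4]. Thus $\mathbb E e^{\theta(J-\mathbb EJ)}\le e^{(e^\theta-1-\theta)\mathbb EJ}\le e^{\theta^2\mathbb EJ}$ for $0\le\theta\le1$. Equation 2 now gives
$$1+\chi^2\le\exp\Big(\sum_t\theta_t^2\,\mathbb EJ_t\Big)\le\exp\Big(\frac{256T^2}{k^2S}\sum_{j=1}^{k-1}\frac1j\Big)\le e^{256\cdot10^{-6}}.$$
This last step costs less than $0.01$ in total variation. The pair is $(1/8,T)$-hard with $T\ge cn\sqrt m/\ln n$, and Lemma 3 completes the proof. □

Combining the three theorems answers our question.

**Corollary 1.** *Let $\delta\le1/10$.*

1. *If $m\ge n/\delta$, then $l^*(n,m,\delta)$ is within a factor $O(\ln^2m)$ of $n\sqrt m/\delta+n^2/\delta^2$.*
2. *Fix $\gamma>0$ and let $m\ge(n/\delta)^{1+\gamma}$. Then $l^\circ(n,m,\delta)=\Theta(n^2\ln^2m/\delta^2)$, and the general bound of Theorem 1 is optimal within a factor $O(\ln n)$. The constants depend only on $\gamma$.*
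3. *For every $m\ge20$, $l^*(2,m,\delta)$ is within a factor $O(\ln^2m)$ of $\min(m/\delta,\ \sqrt m/\delta+1/\delta^2)$.*

*Proof.* Part 1 is immediate. For part 2, use $\ln(m\delta/n)\ge\frac\gamma{1+\gamma}\ln m$. For part 3, add the fact that any distribution on $N$ points can be tested against all $\delta$-far alternatives with $O(\sqrt N/\delta)$ samples [7, Theorem 1], and take $N=m^2$. □

### 5.3 Two Actions per Agent

Both constructions store a clock in each action, so one might expect correlation to be harmless when actions are few. Our last result shows that it is not. The proof uses the classical fact that point–line incidence matrices have small rank in their own characteristic [14].

**Theorem 4.** *We have $l^*(n,2,\delta)\ge c\,n^{\ln4/\ln12}\ge c\,n^{0.55}$.*

*Proof.* We may assume $n$ is large. Let $r\ge4$ be the largest integer with $12^r+3r\le n$, and put $q=2^r$ and $k=q/8$. For $a,j,x,y\in\mathbb F_q$,
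$$\mathbf 1[y+ax=j]=1+(y+ax+j)^{q-1}=1+\prod_{i=0}^{r-1}\big(y^{2^i}+a^{2^i}x^{2^i}+j^{2^i}\big).$$
As functions of $(x,y)$, these lie in the span of $3^r$ monomials. The rank of a matrix does not change under field extension. Hence there are vectors $e(x,y),v(a,j)\in\mathbb F_2^{3^r}$ with
$$v(a,j)\cdot e(x,y)=\mathbf 1[y+ax=j].$$
Taking $x=0$ shows that, for fixed $a$, the vectors $v(a,j)$ are linearly independent.

**The advice.** Form $q^2$ blocks of $3^r$ agents. The mediator draws a uniform block $b$ and a uniform $a\in\mathbb F_q$. It draws a size $w$ with probability $P(w)=p_{w-k}$, and a uniform set $W\subseteq\mathbb F_q$ of that size. Block $b$ receives a uniform vector $s$ subject to $\{j:v(a,j)\cdot s=1\}=W$. The other blocks receive independent uniform vectors. A further $3r$ agents receive the bits of $(b,a)$.

**The responses.** For each block $b$, draw an independent uniform point $V_b=(x_b,y_b)$. The block adds $e(V_b)$ to its signals, each agent adding its own coordinate. The remaining agents obey.

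This toggles the element $j^*=y_b+ax_b$ of $W$. Under both hypotheses the joint action is uniform given the observed triple $(b,a,W)$, so it suffices to study that triple. The event $j^*\in W$ has probability at most $1/4$ before the toggle and at least $3/4$ after it. Hence $H^2(\sigma,\sigma K)\ge1-\sqrt3/2>1/8$.

**Hardness.** Let $T=k^2/10^4$ and $l\le T$. The size after the toggle has law
$$P'(w)=\frac{q-w+1}qP(w-1)+\frac{w+1}qP(w+1).$$
The two coefficients sum to $1+2/q$. By the Cauchy–Schwarz inequality,
$$\sqrt{(1+2/q)P'(w)}\ge\frac{q-w+1}q\sqrt{P(w-1)}+\frac{w+1}q\sqrt{P(w+1)}.$$
Multiplying by $\sqrt{P(w)}$, summing, and using Equation 4 gives
$$\sum_w\sqrt{P(w)P'(w)}\ge\frac{1+1/q}{\sqrt{1+2/q}}\cos\frac\pi k\ge1-\frac5{k^2}.$$
Let $\sigma^-$ be the advice with $P'$ in place of $P$. By Equation 1, $\mathrm{TV}(\sigma^l,(\sigma^-)^l)<0.04$.

To compare $\mathbb E(\sigma K)^l$ with $(\sigma^-)^l$, condition on the old and new sizes in every round. These are independent of $V$ and of the pairs $(b,a)$. In a given round, let $W^*$ be the observed set if its size went up, and its complement otherwise. Then $u=|W^*|\ge q/8$. Relative to a uniform set of the same size, the density is $\phi_V=(q/u)\mathbf 1[j^*\in W^*]$.

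The mean of $\phi_V\phi_{V'}-1$ over this uniform set is $q/u-1$ if the two toggled elements agree, and $-(q/u-1)/(q-1)$ otherwise. Averaging over $a$ and $b$ gives
$$\mathbb E[\phi_V\phi_{V'}]=1+\frac{q/u-1}{q^2}\sum_bZ_b,\qquad Z_b=\begin{cases}1&\text{if }V_b=V'_b,\\-1/(q-1)&\text{if }x_b=x'_b,\ y_b\ne y'_b,\\0&\text{otherwise.}\end{cases}$$
The $Z_b$ are independent, with mean $0$ and second moment at most $2/q^2$. By Equation 2, for some $0\le\theta\le7T/q^2<10^{-4}$,
$$1+\chi^2\le\prod_b\mathbb Ee^{\theta Z_b}\le e^{2\theta^2}.$$
This step costs less than $0.01$ for every value of the sizes. The pair is therefore $(1/8,T)$-hard, with $T=c\,4^r$ and $n\le C\,12^r$. □

## 6 Conclusion

We asked how long agents must watch one another to check that a mediator's advice is being followed. Because each agent responds only to its own signal, the product of the square roots of the action-set sizes can be replaced by their sum, at the cost of one additional score. When $m\ge n/\delta$, no test does better by more than logarithmic factors. For two agents, we determined the length up to such factors for all $m\ge20$ and $\delta\le1/10$.

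Two gaps remain. First, we do not know whether the factor $\ln n$ in Theorem 3 can be removed. Second, our bounds do not match in general when $n>2$ and $m<n/\delta$. With two actions and fixed $\delta$, the answer lies between the $n^{0.55}$ of Theorem 4 and the $O(n\ln n)$ of the covering argument. It would also be interesting to know how much welfare a mediator must give up if it chooses only among equilibria that can be checked as quickly as independent advice.

## A Proof of Lemma 2

*Proof.* Fix an agent $i$. Let $X_t$ be the vector with coordinates $(\mathbf 1[a_i^t=x]-\sigma_i(x))/\sqrt{\rho_i(x)}$. Write $\mu$ for its mean and $\Gamma$ for its covariance matrix. Then $U_i$ is the average of $\langle X_t,X_{t'}\rangle$ over $t\ne t'$. Expanding around $\mu$ gives
$$\mathbb EU_i=\|\mu\|^2=\Delta_i,\qquad\operatorname{Var}U_i=\frac{4\mu^\top\Gamma\mu}l+\frac{2\operatorname{tr}\Gamma^2}{l(l-1)}.$$
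We have $0\preceq\Gamma\preceq\operatorname{diag}(\tau_i/\rho_i)$. Since $\rho_i\ge\lambda_i/m_i$,
$$\frac{\tau_i(x)}{\rho_i(x)}\le2+|\mu_x|\sqrt{m_i/\lambda_i}.$$
With $y=\Delta_i+\lambda_i$, it follows that
$$\mu^\top\Gamma\mu\le\Delta_i\big(2+\sqrt{m_i\Delta_i/\lambda_i}\big)\le\frac{3\sqrt{m_i}\,y^2}{\lambda_i},\qquad\operatorname{tr}\Gamma^2\le8m_i+\frac{2m_i\Delta_i}{\lambda_i}\le\frac{8m_iy^2}{\lambda_i^2}.$$
Let $\kappa=\sqrt{m_i}/(\lambda_il)=100R/(\delta l)\le10^{-6}$. Then
$$\operatorname{Var}U_i\le(12\kappa+32\kappa^2)y^2\le(y/250)^2.$$
Summing the standard deviations, which requires no independence between agents, gives $\mathbb E|U-\Delta|\le(\Delta+\delta/100)/250$. Markov's inequality completes the proof. □

## B Proof of Lemma 4

*Proof.* Given the cells and labels, the parities are linear forms over $\mathbb F_2$ in the independent fair bits $V_{z,i}(u)$. They are independent fair bits whenever these forms are linearly independent.

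Different cells use disjoint variables. A dependence therefore yields a nonempty set of $j$ rounds that select the same cell and in which, at each of the $g$ positions, every label occurs an even number of times. In particular, $j$ is even.

Let $e_j$ be the probability that every value occurs an even number of times among $j$ uniform labels. A union bound over pairings gives $e_j\le(j-1)!!/M^{j/2}$, so $e_j^2\le j!/M^j$. The first label must be repeated, so also $e_j\le j/M$. The probability of a dependence is thus at most
$$N\sum_{j=2,4,\dots}\frac{(T\alpha)^j}{j!}\,e_j^g\le N\sum_{j=2,4,\dots}x^j\Big(\frac jM\Big)^{g-2}.$$
For $x\le1/2$, this is at most $2Nx^2$ when $g=2$ and at most $4Nx^2/M$ when $g=3$. □
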